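\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\mA}{\mathfrak A}
\newcommand*\dep{{=\mkern-1.2mu}}
\newcommand{\BC}[1]{\mathsf{BC}(#1,\mathrm{FO})}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\np}{\mathrm{NP}}
\newcommand{\nl}{\mathrm{NL}}
\newcommand{\Ptime}{\mathrm{PTIME}}
\newcommand{\tu}[1]{\overline{#1}}
\newcommand{\Q}{\mathsf Q}
\newcommand{\inp}{\mathrm{in}}

\begin{document}

\title{Tractability Frontier for Conjunctions of\\ Pure Independence Atoms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Boolean closure of one independence atom by first-order formulas is known
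to have data complexity in logarithmic space. We determine the data complexity
of this closure when the atom is replaced by an arbitrary conjunction of pure
independence atoms. It is first-order definable, PTIME-complete, or NP-complete,
and the case can be recognized from the atoms in polynomial time. Under the lax
semantics, and for atoms with disjoint sides, we also classify these closures
below any quantifier prefix, and the disjunctions of two of them. If dependence
atoms are allowed in the conjunction, it is undecidable whether model checking
is first-order definable and, unless $\Ptime=\np$, whether it is in PTIME.
\end{abstract}

\section{Introduction}

This article concerns the data complexity of formulas in which several
independence atoms have to hold in the same subteam. Independence logic
\cite{GV} extends first-order logic by atoms that are evaluated on teams, that
is, on sets of assignments. The pure independence atom $\tu x\perp\tu y$ says
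that every value of $\tu x$ occurs together with every value of $\tu y$. A fixed
conjunction of such atoms can be tested by a first-order query. The problem
changes when the conjunction is placed in a disjunction with a first-order
formula, because one must then choose which assignments to discard.

Several complexity classifications are known in team semantics. Jarmo Kontinen
\cite{Kon} showed that model checking is in $\nl$ for a disjunction of two
dependence atoms, and can be $\np$-complete for three. Fr\"ohlich, Kolaitis and
Meier \cite{FKM} classified the disjunctions of two dependence atoms. Barlag et
al.\ \cite{Coh} characterized first-order rewritability of quantifier-free
dependence logic formulas by coherence. The nearest analogue of our main theorem
is due to Hannula and Hella \cite{HH}: for a conjunction of unary inclusion
atoms, membership in the maximal satisfying subteam is trivial, $\nl$-complete,
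or $\Ptime$-complete. For independence atoms there is in general no largest
satisfying subteam. In a different setting, Hannula et al.\ \cite{HHKL} showed
that it is $\np$-complete to decide whether the null values of a table can be
filled in so that one fixed independence atom holds.

Our question comes from the work of Durand, Kontinen, de Rugy-Altherre and
V\"a\"an\"anen \cite{DKRV}. They introduced the disjunction-width of a formula,
and the class $\BC{\perp}$ of formulas obtained from a single independence atom
by conjunctions and disjunctions with first-order formulas. They proved that
this class has data complexity in logarithmic space, and that a disjunction of
two of its members is in $\nl$ under the lax semantics. Their quantifier-free
$\np$-complete examples have width at least two, and the one with pure atoms has
width three. Now, conjunction does not increase the width. It is therefore
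natural to ask \emph{which conjunctions of atoms can take the place of the
single atom}. To our knowledge this has not been considered. The following
formulas, all of width one, show that the answer depends on the conjunction:
\begin{enumerate}
\item $(x\perp y\wedge xy\perp z)\vee p=q$,
\item $(x\perp y\wedge x\perp z)\vee p=q$,
\item $(x\perp y\wedge x\perp z\wedge y\perp z)\vee p=q$.
\end{enumerate}
We will see that their model-checking problems are first-order definable,
$\Ptime$-complete, and $\np$-complete, respectively, although in logical
strength the third lies between the other two.

We answer the question for every finite set $\Sigma$ of pure independence atoms,
of any arity (Theorem~\ref{main}). Atoms with overlapping sides are easily
eliminated. After that, the tractable sets are those that can be rewritten so
that the variables on the left of each atom occur in all the atoms. Every other
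set gives an $\np$-complete problem. A tractable set gives a first-order
definable problem if it can be rewritten as a list in which each atom lies
inside the right side of the next, and a $\Ptime$-complete problem otherwise.
This holds under both the strict and the lax semantics.

The method gives three further results. The first two are for the lax semantics
and for pure atoms with disjoint sides. Theorem~\ref{prefix} is a
$\Ptime$/$\np$-complete dichotomy for the closure of $\Sigma$ below an arbitrary
quantifier prefix. Theorem~\ref{two} shows that the $\nl$ bound of \cite{DKRV}
is optimal for pure atoms: replacing either atom by any conjunction that is not
equivalent to one atom yields an $\np$-complete formula. Finally,
Theorem~\ref{undec} shows that the frontier has no effective description once
dependence atoms are admitted, unless $\Ptime=\np$.

\section{Preliminaries}

All structures are finite. A \emph{team} is a finite set of assignments, also
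called \emph{rows}, with a common domain of variables. For a set $S$ of
variables, $s(S)$ is the restriction of $s$ to $S$, and
$X(S)=\{s(S):s\in X\}$. We order the variables once and for all, and use sets of
variables as tuples.

We follow the team semantics of \cite{DKRV}. A first-order formula holds in $X$
if it holds in every row. A conjunction holds if both conjuncts hold. A
disjunction $\phi\vee\psi$ holds if $X=Y\cup Z$, where $Y$ satisfies $\phi$ and
$Z$ satisfies $\psi$. The quantifier $\forall x$ extends each row by all values
of $x$, and $\exists x$ extends each row by a nonempty set of values chosen for
that row. This is the \emph{lax} semantics, in which satisfaction depends only
on the free variables \cite{Gal}. The \emph{strict} semantics requires
$Y\cap Z=\emptyset$, and one value per row for $\exists x$. The atoms have the
following meaning.
\begin{itemize}
\item $X\models A\perp B$ if for all $s,s'\in X$ some row of $X$ agrees with $s$
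on $A$ and with $s'$ on $B$.
\item $X\models\dep(\tu x,y)$ if rows of $X$ that agree on $\tu x$ agree on $y$.
\item $X\models\tu x\subseteq\tu y$ if every value of $\tu x$ in $X$ is a value
of $\tu y$ in $X$.
\end{itemize}
A \emph{proper atom} is a pure independence atom $A\perp B$ whose sides are
nonempty and disjoint. It says that $X(A\cup B)=X(A)\times X(B)$. Atoms with an
empty side are valid, and we drop them whenever they arise. A finite set of
atoms is identified with its conjunction.

For teams $Y,Z$ with the same domain, $Y\otimes Z$ consists of the rows
$w\mapsto(s(w),t(w))$ with $s\in Y$ and $t\in Z$. Pure independence atoms are
preserved by $\otimes$. They are also preserved by \emph{column maps}, which
apply a function $f_w$ to the values of each variable $w$. Injective column maps
preserve dependence atoms as well. A team that is the Cartesian product of its
columns satisfies every proper atom.

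\begin{definition}
Let $\Sigma$ be a finite set of atoms with variables in $V$.
\begin{itemize}
\item $\BC\Sigma$ is the least class that contains $\Sigma$ and, together with
$\phi$, contains $\phi\wedge\gamma$ and $\phi\vee\gamma$ for all first-order
$\gamma$.
\item The \emph{sandwich problem} $\SW(\Sigma)$ has as input teams
$L\subseteq U$ with domain $V$. It asks whether there is a \emph{solution}, that
is, a team $Y\models\Sigma$ with $L\subseteq Y\subseteq U$.
\end{itemize}
\end{definition}

The name of the problem is borrowed from graph theory \cite{GKS}. The
\emph{disjunction-width} of \cite{DKRV} is $0$ for literals and $1$ for the atoms
above. It is the maximum at a conjunction, the sum at a disjunction, and is
unchanged by quantifiers. Thus the formulas of $\BC\Sigma$ have width at most
one. Throughout, $p$ and $q$ are new variables.

\begin{lemma}\label{sandwich}
Under both semantics, every $\phi\in\BC\Sigma$ is equivalent to a formula
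$(\Sigma\wedge\alpha)\vee\beta$ with $\alpha,\beta$ first-order, and its
model-checking problem has a first-order reduction to $\SW(\Sigma)$. Conversely,
$\SW(\Sigma)$ reduces to model checking for $\Sigma\vee p=q$.
\end{lemma}

\begin{proof}
Under both semantics, $(\Sigma\wedge\alpha)\vee\beta$ holds in $X$ iff some
$Y\subseteq X$ satisfies $\Sigma\wedge\alpha$ and all rows of $X\setminus Y$
satisfy $\beta$. A disjunction with $\gamma$ replaces $\beta$ by
$\beta\vee\gamma$. A conjunction with $\gamma$ replaces $\alpha,\beta$ by
$\alpha\wedge\gamma,\beta\wedge\gamma$. This gives the normal form.

Let $L$ be the set of rows of $X$ that fail $\beta$, and $U$ the set of those
that satisfy $\alpha$. The formula holds iff $L\subseteq U$ and $(L(V),U(V))$
has a solution, since a solution $Y$ lifts to $\{s\in U:s(V)\in Y\}$. For the
converse reduction, extend the rows of $U$ so that $p\ne q$ holds exactly on
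$L$.
\end{proof}

\subsection{Complexity classes and complete problems}

The model-checking problem of a fixed formula $\phi$ is to decide
$\mA\models_X\phi$, given $\mA$ and $X$. It is \emph{first-order definable} if it
is defined by a first-order sentence over $\mA$ expanded by $X$ as a relation.
It is in $\np$ for all formulas considered here. For inclusion logic under the
lax semantics it is in $\Ptime$, by \cite{GH} or \cite[Corollary~21]{DKRV}.
Completeness refers to logarithmic-space reductions. We use the
$\np$-completeness of $3$-colourability and $3$-\textsc{sat} \cite{GJ}, and the
$\Ptime$-completeness of evaluating monotone circuits of fan-in two \cite{Gol}.

\section{Sets of pure independence atoms}

In this section $\Sigma$ is a finite set of proper atoms, and $V$ is a finite set
containing its variables. The classification uses the following two notions.

\begin{definition}
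The set $\Sigma$ is \emph{centred} if it is equivalent to a set of proper atoms
in which every variable that occurs on a left side occurs in all the atoms. It is
\emph{nested} if it is equivalent to a list
$A_1\perp B_1,\dots,A_m\perp B_m$ of proper atoms, $m\ge0$, with
$A_t\cup B_t\subseteq B_{t+1}$ for all $t<m$.
\end{definition}

We first recall a description of implication. An atom $A\perp B$ \emph{splits} a
set $S$ if $S\subseteq A\cup B$ and $S$ meets both sides. A nonempty set
$S\subseteq V$ is \emph{connected} if no atom of $\Sigma$ splits it. Singletons
are connected, and so is the union of two intersecting connected sets. Hence
every $S\subseteq V$ is partitioned into its maximal connected subsets, its
\emph{components}. For nonempty $T\subseteq V$ and $n\ge2$, define the
\emph{parity team}
\[
\Pi_T=\Big\{g\in\mathbb Z_n^V:\ \sum_{w\in T}g_w=0,\ \ g_w=0\text{ for }w\notin T\Big\}.
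\]
The next lemma is not new. It restates the completeness argument of Geiger, Paz
and Pearl \cite{GPP} in the language of connectedness, for which see Mat\'u\v s
\cite{Mat}.

\begin{lemma}\label{implication}
We have $\Pi_T\models\Sigma$ iff $T$ is connected. A proper atom over $V$ follows
from $\Sigma$ iff it splits no connected set.
\end{lemma}

\begin{proof}
Consider a proper atom $A\perp B$. If $T\not\subseteq A\cup B$, then
$\Pi_T(A\cup B)$ is the product of its columns. If $T$ lies in one side, the
other side is constant. In both cases $\Pi_T$ satisfies the atom. If the atom
splits $T$, then a row with sum $1$ on $A$ cannot be combined with the zero row
on $B$. So $\Pi_T\models A\perp B$ iff the atom does not split $T$. This proves
the first claim and one direction of the second.

For the other direction it suffices to show that, if $Y\models\Sigma$, then
$Y(S)$ is the product of the teams $Y(C)$ over the components $C$ of $S$. This is
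trivial for connected $S$. If $A\perp B\in\Sigma$ splits $S$, then
$Y(S)=Y(S\cap A)\times Y(S\cap B)$, and the components of $S$ are those of
$S\cap A$ together with those of $S\cap B$. Induction on $|S|$ finishes the
proof.
\end{proof}

In particular, equivalent sets of proper atoms have the same connected sets. We
call two distinct variables $u,v$ \emph{independent} if $\Sigma\models u\perp v$,
or equivalently if some atom of $\Sigma$ splits $\{u,v\}$.

\begin{definition}
A variable $u$ is a \emph{cut variable} if there is a connected set $T\ni u$ such
that some atom of $\Sigma$ splits $T\setminus\{u\}$. We call $T$ a
\emph{witness} for $u$.
\end{definition}

The atoms can force a cut variable to take new values.

\begin{lemma}\label{growth}
Let $T$ be a witness for $u$. If $Y\subseteq\Pi_T$ satisfies $\Sigma$ and
contains all rows of $\Pi_T$ with $g_u=0$, then $Y(u)=\mathbb Z_n$.
\end{lemma}

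\begin{proof}
Let $A\perp B\in\Sigma$ split $T\setminus\{u\}$. Then $u\notin A\cup B$, as $T$
is connected. Choose $a\in T\cap A$ and $b\in T\cap B$. For $i\in\mathbb Z_n$,
the team $Y$ contains the row with $g_a=-i$, $g_b=i$ and all other entries $0$.
Some row of $Y$ agrees with this row on $A$ and with the zero row on $B$. Since
it lies in $\Pi_T$, it has $g_u=i$.
\end{proof}

Call $N\subseteq V$ \emph{admissible} if it contains all cut variables and no two
of its members are independent. Every nonempty subset of such an $N$ is
connected. Given an admissible $N$, put $K=V\setminus N$, let $K_1,\dots,K_r$ be
the components of $K$, and define
\[
\Delta_j=\{M\subseteq N: K_j\text{ is a component of }K\cup M\}.
\]
Each $\Delta_j$ contains $\emptyset$. Its maximal members are its \emph{facets}.
Let
\[
\Sigma^*=\{K_j\perp(K\setminus K_j)\cup M:\ j\le r,\ M\text{ a facet of }\Delta_j\}.
\]

\begin{lemma}\label{normal}
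Let $N$ be admissible.
\begin{enumerate}[(a)]
\item $\Sigma$ is equivalent to $\Sigma^*$.
\item A nonempty $M\subseteq N$ is in $\Delta_j$ iff some atom of $\Sigma$
contains $K_j$ in one side and $M$ in the other.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $K$ has no cut variables, a connected set stays connected when members of
$K$ are deleted from it, as long as it stays nonempty.

(a) By Lemma~\ref{implication}, $\Sigma$ implies $\Sigma^*$. By the same lemma,
the converse follows if every nonempty set $S$ that is not connected is split by
an atom of $\Sigma^*$. Put $M=S\cap N$. At most one component of $S$ meets $M$,
so some component $C\neq S$ lies in $K$, and hence in some $K_j$. Let $D$ be the
component of $K\cup M$ that contains $K_j$. As $D\setminus S\subseteq K$, the set
$D\cap S$ is connected. It contains $C$, so it equals $C$. Therefore $D$ misses
$M$, which gives $D=K_j$. Thus $M\in\Delta_j$ and $S\cap K_j=C$. The atom of
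$\Sigma^*$ given by any facet of $\Delta_j$ containing $M$ splits $S$.

(b) If $K_j\cup M$ is connected, then $M\notin\Delta_j$. Conversely, if
$M\notin\Delta_j$, the component of $K\cup M$ containing $K_j$ meets $M$, and so
contains $M$. Deleting $K\setminus K_j$ from it shows that $K_j\cup M$ is
connected. Hence $M\in\Delta_j$ iff some atom splits $K_j\cup M$. Such an atom
has the connected sets $K_j$ and $M$ on opposite sides.
\end{proof}

\begin{proposition}\label{criteria}
Let $N$ be the set of cut variables.
\begin{enumerate}[(a)]
\item $\Sigma$ is centred iff no two cut variables are independent.
\item $\Sigma$ is nested iff it is centred and the facets of
$\Delta_1,\dots,\Delta_r$, taken together, form a chain under inclusion.
\item Both properties can be decided from $\Sigma$ in polynomial time.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) If $N$ is admissible, then $\Sigma^*$ shows that $\Sigma$ is centred.
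Conversely, replace $\Sigma$ by a set as in the definition. A variable $u$ that
occurs in every atom is not a cut variable, because an atom that splits
$T\setminus\{u\}$ then splits $T$. So no left side contains a cut variable. But
of any two independent variables, one occurs on a left side.

(b) Let $A_1\perp B_1,\dots,A_m\perp B_m$ be a nested list, and let $Y$ satisfy
it. Applying the atoms number $m,m-1,\dots,t$ in turn gives
\[
Y(B_t\cup A_t\cup\dots\cup A_m)=Y(B_t)\times Y(A_t)\times\dots\times Y(A_m).
\]
The list is therefore equivalent to the set of atoms
\begin{equation}\label{enlarge}
A_t\perp B_t\cup A_{t+1}\cup\dots\cup A_m\qquad(t\le m).
\end{equation}
Every $A_t$ occurs in all of these. So the list is centred, and no $A_t$ meets
$N$. By Lemma~\ref{normal}(b), every nonempty facet is one of the sets
$B_t\cap N$, and these form a chain.

Conversely, suppose that the facets form a chain. Then each $\Delta_j$ has a
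single facet $M_j$, and we may assume $M_1\subseteq\dots\subseteq M_r$. The list
of atoms $K_j\perp K_1\cup\dots\cup K_{j-1}\cup M_j$ is nested, and for this list
the set \eqref{enlarge} is $\Sigma^*$.

(c) Components are computed by repeated splitting, as in the proof of
Lemma~\ref{implication}. A variable $u$ is a cut variable iff there is
$A\perp B\in\Sigma$ with $u\notin A\cup B$ such that the component of $u$ in
$A\cup B\cup\{u\}$ meets both $A$ and $B$. Indeed, such a component is a witness,
and every witness lies in such a component. The facets are then read off from
Lemma~\ref{normal}(b).
\end{proof}

\section{Formulas of disjunction-width one}

\subsection{The case of Boolean closures}

\begin{theorem}\label{main}
Let $\Sigma$ be a finite set of proper atoms. The following hold under both the
strict and the lax semantics.
\begin{enumerate}
\item If $\Sigma$ is nested, model checking is first-order definable for every
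formula of $\BC\Sigma$.
\item If $\Sigma$ is centred but not nested, model checking is in $\Ptime$ for
every formula of $\BC\Sigma$, and is $\Ptime$-complete for $\Sigma\vee p=q$.
\item If $\Sigma$ is not centred, model checking is $\np$-complete for
$\Sigma\vee p=q$.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem classifies arbitrary finite sets $\Sigma$ of pure atoms. Let $C$
consist of the variables that occur on both sides of some atom, and obtain
$\Sigma^\circ$ by deleting $C$ from all atoms. Then $\Sigma$ says that $C$ is
constant and that the proper atoms $\Sigma^\circ$ hold. An instance of
$\SW(\Sigma)$ with $L\ne\emptyset$ is negative unless $L$ is constant on $C$. If
it is constant, we delete the rows of $U$ with another value on $C$ and obtain an
instance of $\SW(\Sigma^\circ)$. Adding constant columns gives the opposite
reduction. So $\Sigma$ has the complexity of $\Sigma^\circ$.
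\end{remark}

By Lemma~\ref{sandwich}, it is enough to classify $\SW(\Sigma)$. We begin with
the upper bounds.

\begin{lemma}\label{fo}
If $\Sigma$ is nested, then $\SW(\Sigma)$ is first-order definable.
\end{lemma}

\begin{proof}
We use induction on the length of a nested list. If the list is empty or
$L=\emptyset$, then $L$ is a solution. Otherwise let $A\perp B$ be the last atom,
and let $\Sigma'$ consist of the others. Their variables lie in $B$. Put
\[
U'=\{b\in U(B): L(A)\times\{b\}\subseteq U(A\cup B)\}.
\]
We claim that $(L,U)$ has a solution iff $L(B)\subseteq U'$ and $(L(B),U')$ has a
solution for $\Sigma'$. If $Y$ solves the first instance, then
$L(A)\times Y(B)\subseteq Y(A\cup B)$, so $Y(B)$ solves the second. If $Y'$
solves the second, let
\[
Y=\{s\in U:s(A)\in L(A),\ s(B)\in Y'\}.
\]
Then $L\subseteq Y$, $Y(A\cup B)=L(A)\times Y'$ and $Y(B)=Y'$, so $Y$ solves the
first. As $L(B)$ and $U'$ are first-order definable, the lemma follows.
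\end{proof}

For centred sets we translate into inclusion logic. Let $N$ be admissible and let
$P_1,\dots,P_r$ be new relation symbols. Let $\theta$ be the conjunction of the
literals $P_j(K_j)$ and, for every atom $K_j\perp B$ of $\Sigma^*$, the formula
\[
\forall\tu z\,\big(\neg P_j(\tu z)\vee(P_j(\tu z)\wedge\tu zB\subseteq K_jB)\big),
\]
where $\tu z$ is new. Under the lax semantics, the displayed formula holds in $Y$
iff $P_j\times Y(B)\subseteq Y(K_j\cup B)$.

\begin{lemma}\label{incl}
Let $N$ be admissible.
\begin{enumerate}[(a)]
\item $\theta$ implies $\Sigma$.
\item If $Y\models\Sigma$ and $P_j\subseteq Y(K_j)$ for all $j$, then $\theta$
holds in
\[ Y^-=\{s\in Y:s(K_j)\in P_j\text{ for all }j\}. \]
\end{enumerate}
Consequently, $\SW(\Sigma)$ is in $\Ptime$ if $\Sigma$ is centred.
\end{lemma}

\begin{proof}
Clearly $\theta$ implies $\Sigma^*$, which gives (a). For (b), take an atom
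$K_j\perp B$ of $\Sigma^*$, a tuple $a\in P_j$ and a row $s\in Y^-$. Some
$s'\in Y$ has $s'(K_j)=a$ and $s'(B)=s(B)$. Since $B\supseteq K\setminus K_j$,
this row belongs to $Y^-$.

If $\Sigma$ is centred, the set of cut variables is admissible. Given $(L,U)$,
interpret $P_j$ by $L(K_j)$. For every solution $Y$ we then have
$L\subseteq Y^-$. So a solution exists iff some team between $L$ and $U$
satisfies $\theta$. This is an instance of model checking for the inclusion logic
formula $\theta\vee p=q$.
\end{proof}

In the lower bounds, the intended solution has to satisfy all atoms of $\Sigma$,
although the reduction makes use of only a few. We achieve this by storing
information in sums of several columns.

\begin{lemma}\label{phard}
If $\Sigma$ is centred but not nested, then $\SW(\Sigma)$ is $\Ptime$-hard.
\end{lemma}

\begin{proof}
By Proposition~\ref{criteria}, there are incomparable facets $M$ of $\Delta_i$
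and $M'$ of $\Delta_j$, where possibly $i=j$. Choose
\[
x\in K_i,\qquad x'\in K_j,\qquad u\in M\setminus M',\qquad u'\in M'\setminus M.
\]
Let a monotone circuit with output gate $a_0$ be given. Assign two sets of gates
to each gate $a$ as follows:
\[
\begin{array}{|l|c|c|}
\hline
a & \inp_1(a) & \inp_2(a)\\ \hline
a_1\wedge a_2 & \{a_1\} & \{a_2\}\\
a_1\vee a_2 & \{a_1,a_2\} & \{a_1,a_2\}\\
\text{true input} & \{a\} & \{a\}\\
\text{false input} & \emptyset & \emptyset\\ \hline
\end{array}
\]
Call a set $W$ of gates \emph{closed} if it meets $\inp_1(a)$ and $\inp_2(a)$ for
all $a\in W$. The true gates form a closed set. By induction on depth, every
member of a closed set is true.

In the rows that we consider, every variable $w$ has a value
$(g_w,h_w)\in\mathbb Z_3^2$. In addition, the value of $u$ carries a gate $a$ as
a label, and the value of $u'$ carries a gate $a'$. For such a row put
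\[
\gamma=\sum_{w\in M\cup\{x\}}g_w,\qquad \eta=\sum_{w\in M'\cup\{x'\}}h_w .
\]
Let $U$ consist of the rows that satisfy
\begin{equation}\label{legal}
\big(\gamma\ne0\Rightarrow a'\in\inp_\gamma(a)\big)\quad\text{and}\quad
\big(\eta\ne0\Rightarrow a\in\inp_\eta(a')\big).
\end{equation}
Let $L$ consist of the rows with $\gamma=\eta=0$ and $a=a'=a_0$. We show that
there is a solution iff $a_0$ is true.

Let $Y$ be a solution, and let $W$ be the set of labels that occur in it. Suppose
that $a$ labels $u$ in a row $s\in Y$, and let $b\in\{1,2\}$. The entry $g_x$
takes all three values in $L$, since $g_u$ can compensate for it. As
$Y\models x\perp M$, some row of $Y$ agrees with $s$ on $M$ and has $\gamma=b$.
This row has the label $a$ at $u$, so its label at $u'$ is in $\inp_b(a)$. The
labels of $u'$ are treated in the same way, using $x'\perp M'$. Thus $W$ is
closed, and it contains $a_0$.

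Conversely, let $a_0$ be true, and let $Y$ consist of the rows of $U$ whose two
labels are true gates. Then $L\subseteq Y$. Consider an atom
$K_k\perp(K\setminus K_k)\cup F$ of $\Sigma^*$ and a row $s\in Y$. Overwrite the
values of $s$ on $K_k$ arbitrarily. It suffices to show that the result can be
brought back into $Y$ by changing only variables of $N\setminus F$.
\begin{itemize}
\item Suppose $(k,F)=(i,M)$. Then $u'\in N\setminus F$. Change $h_{u'}$ to make
$\eta=0$. If $\gamma\ne0$, also change $a'$ to a true gate in $\inp_\gamma(a)$.
Now \eqref{legal} holds.
\item The case $(k,F)=(j,M')$ is symmetric.
\item In all other cases we restore the old values of $\gamma$ and $\eta$, and
keep the labels. If $k\ne i$, then $\gamma$ has not changed. If $k=i$, then $F$
and $M$ are distinct facets of $\Delta_i$, and we adjust $g_w$ for some
$w\in M\setminus F$. We restore $\eta$ in the same way, using the entries $h_w$.
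\end{itemize}
Hence $Y\models\Sigma^*$, and $Y$ is a solution.
\end{proof}

The next construction will be used three times. Let $\Sigma$ be a set of pure
independence atoms and dependence atoms that implies $u\perp v$, where $u\ne v$.
Let $Z\models\Sigma$, and let $G$ be a loopless graph with a distinguished vertex
$0$. Let $\iota$ and $\kappa$ map $Z$ to the vertices of $G$, where $\iota(s)$
depends only on $s(u)$ and $\kappa(s)$ only on $s(v)$. For colours
$c,d\in\{1,2,3\}$, obtain $s^{c,d}$ from $s\in Z$ by replacing $s(u)$ with
$(s(u),c)$ and $s(v)$ with $(s(v),d)$. We apply $\iota$ and $\kappa$ to these
rows by ignoring the colours. Define
\begin{align*}
U&=\{s^{c,d}:\ c=d\text{ if }\iota(s)=\kappa(s),\text{ and }
c\ne d\text{ if }\iota(s),\kappa(s)\text{ are adjacent}\},\\
L&=\{s^{1,1}:\ \iota(s)=\kappa(s)=0\}.
\end{align*}

\begin{lemma}\label{colour}
\begin{enumerate}[(a)]
\item If $\chi$ is a $3$-colouring of $G$ with $\chi(0)=1$, then
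$Z^\chi=\{s^{\chi(\iota(s)),\chi(\kappa(s))}:s\in Z\}$ is a solution of $(L,U)$.
\item If $Y\subseteq U$ satisfies $\Sigma$, and both $\iota$ and $\kappa$ map $Y$
onto the vertices of $G$, then $G$ is $3$-colourable.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The inclusions are clear, and $Z^\chi$ is the image of $Z$ under injective
column maps.

(b) For each vertex $i$, let $\chi(i)$ be the colour of $u$ in some row of $Y$
with $\iota=i$, and let $\chi'(i)$ be the colour of $v$ in some row with
$\kappa=i$. Since $Y\models u\perp v$, for all $i,j$ there is a row of $U$ with
$\iota=i$, $\kappa=j$ and colours $\chi(i),\chi'(j)$. Taking $i=j$ gives
$\chi=\chi'$. Taking $i,j$ adjacent then gives $\chi(i)\ne\chi(j)$.
\end{proof}

\begin{lemma}\label{nphard}
If a set $\Sigma$ of proper atoms is not centred, then $\SW(\Sigma)$ is
$\np$-hard.
\end{lemma}

\begin{proof}
By Proposition~\ref{criteria}, there are independent cut variables $u,v$. Let
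$T,T'$ be witnesses for them. Given a graph $G$ on the vertex set $\mathbb Z_n$,
take $Z=\Pi_T\otimes\Pi_{T'}$. This team satisfies $\Sigma$ and has at most
$n^{2|V|}$ rows. Write its rows as pairs $(g,h)$, and put $\iota(g,h)=g_u$ and
$\kappa(g,h)=h_v$.

If $G$ is $3$-colourable, then $(L,U)$ has a solution by Lemma~\ref{colour}(a).
Conversely, let $Y$ be a solution. Forgetting $h$ and the colours is a column
map, and the image of $Y$ under it satisfies the hypothesis of
Lemma~\ref{growth}. So $\iota$ maps $Y$ onto $\mathbb Z_n$. By symmetry, so does
$\kappa$. Now Lemma~\ref{colour}(b) applies.
\end{proof}

Theorem~\ref{main} follows from Lemmas \ref{sandwich}, \ref{fo}, \ref{incl},
\ref{phard} and \ref{nphard}.

\begin{remark}\label{ac}
In both reductions, for inputs of a given size, the membership of a row in $L$ or
$U$ depends on a bounded number of input bits. (We present a circuit by the
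relations $\inp_1,\inp_2$, with a fixed output gate.) A first-order definition of
the model-checking problem would thus give circuits of bounded depth and
polynomial size for circuit evaluation or $3$-colourability, and hence for
parity. This is impossible \cite{FSS}. So, without any complexity assumption,
$\Sigma\vee p=q$ is first-order definable iff $\Sigma$ is nested.
\end{remark}

For unary atoms the classification has a simple form.

\begin{corollary}
Let $H$ be a loopless graph with at least one edge, and let $\Sigma$ contain an
atom $x\perp y$ for each edge $xy$. Model checking for $\Sigma\vee p=q$ is
first-order definable if $H$ has one edge, is $\Ptime$-complete if $H$ has
several edges that all share a vertex, and is $\np$-complete otherwise.
\end{corollary}

\begin{proof}
All sets of at least three variables are connected, so $u$ is a cut variable iff
some edge misses $u$. If no vertex lies on all edges, the ends of any edge are
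independent cut variables. For a star with several edges, $K$ consists of the
centre, and the facets are the singletons of the leaves. They do not form a
chain.
\end{proof}

\subsection{The case of quantifier prefixes}

Let $\Q$ be a sequence of quantifiers over distinct variables. Call a variable
\emph{late} if it is bound by the first existential quantifier of $\Q$ or by any
quantifier after it. Call a variable of $\Sigma$ \emph{loose} if it is late or is
a cut variable. Let $V$ be the set of variables of $\Sigma$, and let $\tu w$ list
$V$, the variables of $\Q$, and one new variable $z_0$.

\begin{theorem}\label{prefix}
Let $\Sigma$ be a finite set of proper atoms, and assume the lax semantics. If no
two loose variables are independent, then model checking for $\Q\phi$ is in
$\Ptime$ for every $\phi\in\BC\Sigma$. Otherwise model checking is
$\np$-complete for
\[ \Q\big((\Sigma\wedge R(\tu w))\vee R'(\tu w)\big). \]
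\end{theorem}

\begin{proof}
Suppose first that no two loose variables are independent. Then the set $N$ of
loose variables is admissible. Write $\phi$ as $(\Sigma\wedge\alpha)\vee\beta$.
We may assume that the domain of $X$ is the set of free variables. Leading
universal quantifiers can be evaluated directly, so we may also assume that all
variables of $\Q$ are late. The variables of $K$ are then free. Put
\[
L=\{s\in X:\mA\not\models_s\Q\beta\},\qquad P_j=L(K_j).
\]
We claim that $X$ satisfies $\Q\phi$ iff it satisfies the inclusion logic formula
$\Q((\theta\wedge\alpha)\vee\beta)$ in $(\mA,P_1,\dots,P_r)$. This gives the
upper bound.

One direction is Lemma~\ref{incl}(a). For the other, let $X'$ be a team obtained
from $X$ by evaluating $\Q$, and let $Y\subseteq X'$ satisfy
$\Sigma\wedge\alpha$ while $X'\setminus Y$ satisfies $\beta$. Every $s\in L$ has
an extension in $Y$, since otherwise its extensions would witness $\Q\beta$. So
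$P_j\subseteq Y(K_j)$, and $Y^-\models\theta\wedge\alpha$ by
Lemma~\ref{incl}(b). If $s\in X$ has $s(K_j)\notin P_j$ for some $j$, then
$s\notin L$. For every such $s$, change the existential choices so that all
extensions of $s$ satisfy $\beta$. The resulting team contains $Y^-$, and its
other rows satisfy $\beta$. This proves the claim.

Suppose now that $u,v$ are independent loose variables, and let $G$ be a graph on
$\mathbb Z_n$. We first construct a team $U$ and nonempty sets
$D_1,\dots,D_m\subseteq U$, each constant on the variables that are not late,
such that
\begin{equation}\label{hit}
G\text{ is $3$-colourable}\iff
\text{some }Y\subseteq U\text{ with }Y\models\Sigma\text{ meets every }D_i .
\end{equation}
Build $L$ and $U$ as in Lemma~\ref{nphard}, with one change. If $u$ is not a cut
variable, replace $\Pi_T$ by the team of all $g$ that vanish outside $u$. Do the
same for $v$ and $\Pi_{T'}$. The sets $D_i$ are the following.
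\begin{itemize}
\item The singletons $\{s\}$ with $s\in L$.
\item If $u$ is not a cut variable, then for each vertex $k$ the set of rows
$(g,0)^{c,1}\in U$ with $g_u=k$. These rows differ only at $u$, which is late.
\item If $v$ is not a cut variable, the symmetric sets for $v$.
\end{itemize}
The team $Z^\chi$ of Lemma~\ref{colour}(a) meets all these sets. Conversely, if
$Y$ is as in \eqref{hit}, then $\iota$ maps $Y$ onto $\mathbb Z_n$, by
Lemma~\ref{growth} or by the sets of the second kind. The same holds for
$\kappa$. Thus Lemma~\ref{colour} gives \eqref{hit}.

It remains to express \eqref{hit} with the prefix $\Q$. The universe of $\mA$ is
$E\times F$, where $E$ is the set of values occurring in $U$, and
$F=U\cup\{0,\dots,m\}$. We call the second component of an element its
\emph{tag}. For an assignment $s$ to $\tu w$, let $\hat s$ be the row of first
components on $V$. Call $s$ \emph{active} if the tag of $z_0$ is some
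$i\in\{1,\dots,m\}$. In that case let $\rho(s)$ be the tag of the first
existentially quantified variable. If $\Q$ has no existential quantifier, then
$D_i$ is a singleton, and we let $\rho(s)$ be its member. An active $s$ is
\emph{good} if $\rho(s)\in D_i$ and $\hat s$ agrees with $\rho(s)$ on the
existentially quantified variables of $V$. Define
\begin{align*}
s\in R&\iff s\text{ is inactive or good, and }\hat s\in U,\\
s\in R'&\iff s\text{ is inactive, or $s$ is good and }\hat s\ne\rho(s).
\end{align*}
Let $X$ consist of all assignments to the free variables.

Let $Y$ be as in \eqref{hit}, and choose $\rho_i\in Y\cap D_i$. In inactive rows,
give each existential variable all values. In rows where $z_0$ has the tag
$i\ge1$, choose the existential variables so that every resulting $s$ is good and
has $\rho(s)=\rho_i$. Send the rows with $\hat s\in Y$ to the left disjunct. They
satisfy $R$. Their restriction to $V$ is $Y\otimes F^V$, because the inactive
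rows realize all assignments to $V$. So they satisfy $\Sigma$. The remaining rows
satisfy $R'$.

Conversely, suppose that the formula holds, and let $Y$ consist of the rows
$\hat s$ with $s$ in the left disjunct. Then $Y\subseteq U$ and
$Y\models\Sigma$. Every active row produced by the prefix is good, as it lies in
$R\cup R'$. Fix $i$. Give $z_0$ the tag $i$, and give the variables of $V$ that
are not late the first components prescribed by $D_i$. Follow any of the choices
made for the first existential variable, if there is one. This determines some
$\rho\in D_i$. Give the later universal variables of $V$ the first components
prescribed by $\rho$, and follow any choices for the other variables. We reach a
good row $s$ with $\hat s=\rho(s)=\rho$. It fails $R'$, so $\rho\in Y\cap D_i$.
\end{proof}

The lax semantics is needed here. For $\Sigma=\{t\perp x\}$ and the prefix
$\exists x$, only $x$ is loose. Yet a formula of this shape is $\np$-complete
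under the strict semantics \cite[Proposition~18]{DKRV}.

\section{Formulas of disjunction-width two}

We now consider a disjunction of two Boolean closures. Here even nested sets can
be intractable. The first assertion below is \cite[Theorem~13]{DKRV}, and the
second is its converse for pure atoms.

\begin{theorem}\label{two}
Let $\Sigma_1,\Sigma_2$ be nonempty finite sets of proper atoms, possibly sharing
variables, and assume the lax semantics. If each is equivalent to a single pure
atom, then model checking for $\phi_1\vee\phi_2$ is in $\nl$ for all
$\phi_i\in\BC{\Sigma_i}$. Otherwise model checking is $\np$-complete for
\[
(\Sigma_1\wedge R_1(V))\vee(\Sigma_2\wedge R_2(V))\vee R'(V),
\]
where $V$ is the set of variables of $\Sigma_1\cup\Sigma_2$.
\end{theorem}

\begin{proof}
Suppose that $\Sigma_1$ is not equivalent to a single pure atom. Then, with
respect to $\Sigma_1$, one of the following holds:
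\begin{enumerate}[(i)]
\item some cut variable $u$ is independent of some variable $x$;
\item there are distinct $x_1,x_2,x_3$ with
$\Sigma_1\models x_1\perp x_2\wedge x_1x_2\perp x_3$.
\end{enumerate}
Indeed, if (i) fails, the set of cut variables is admissible, and
$\Delta_j=\{\emptyset\}$ for all $j$ by Lemma~\ref{normal}(b). So $\Sigma_1$ is
equivalent to the set of atoms $K_j\perp K\setminus K_j$. As it is neither valid
nor equivalent to one atom, $r\ge3$, and (ii) holds.

Let $\Phi$ be an instance of $3$-\textsc{sat} with clauses $C_0,\dots,C_{n-1}$,
given as triples of literals. By adding a new propositional variable, we may
assume $C_0=(\ell_0,\ell_0,\ell_0)$. We identify a truth assignment with its set
$I$ of true literals. We construct teams $L_1,U_1$, and a row $s_\ell$ for each
literal $\ell$, such that for every truth assignment $I$,
\begin{equation}\label{sat}
I\models\Phi\iff\text{some }Y\models\Sigma_1\text{ has }
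L_1\cup\{s_\ell:\ell\in I\}\subseteq Y\subseteq U_1 .
\end{equation}

In case (i), let $T$ be a witness for $u$. For $g\in\Pi_T$ over $\mathbb Z_n$,
write $(g;\lambda,\mu)$ for the row $g$ with the value of $u$ labelled by the
literal $\lambda$ and the value of $x$ labelled by the literal $\mu$. Put
\begin{gather*}
U_1=\{(g;\lambda,\mu):\lambda\in C_{g_u},\ \mu\ne\neg\lambda\},\\
L_1=\{(g;\ell_0,\ell_0):g_u=0\},\qquad s_\ell=(0;\ell_0,\ell).
\end{gather*}
If $I\models\Phi$, choose a true literal $\lambda_i$ in each $C_i$, and let $Y$
consist of the rows $(g;\lambda_{g_u},\mu)$ with $g\in\Pi_T$ and $\mu\in I$. Up
to column maps, $Y$ is the $\otimes$-product of $\Pi_T$ and a team in which only
$x$ varies. So $Y$ is as required. Conversely, given $Y$, Lemma~\ref{growth}
provides for every $i$ a row with $g_u=i$ and a label $\lambda\in C_i$. Every
$\ell\in I$ occurs as a label of $x$, so $u\perp x$ gives $\neg\lambda\notin I$.
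Hence $I$ satisfies $C_i$.

In case (ii), we use rows that assign literals to $x_1,x_2,x_3$ and $0$ to all
other variables, and write them as triples. Let $U_1$ consist of the triples
$(\ell_1,\ell_2,\ell_3)$ for which $(\neg\ell_1,\neg\ell_2,\neg\ell_3)$ is not a
clause. Let $L_1=\emptyset$ and $s_\ell=(\ell,\ell,\ell)$. The least team of
triples that satisfies $\Sigma_1$ and contains $s_\ell$ for all $\ell\in I$ is
$I^3$. Since $I^3\subseteq U_1$ iff $I\models\Phi$, we again have \eqref{sat}.

Next choose variables $y,y'$ that are independent with respect to $\Sigma_2$. We
use rows that assign literals to $y,y'$ and $0$ to all other variables. Let $U_2$
consist of the pairs that are not complementary, and put $t_\ell=(\ell,\ell)$ and
$t_*=(\ell_0,\neg\ell_0)$. Let $E$ be the set of all values used so far, and let
$X=E^V\otimes E^V$. For a row $(s,t)$ of $X$, let $R_1$ hold iff $s\in U_1$, and
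let $R_2$ hold iff $t\in U_2$. Let $R'$ fail exactly at the rows
$(s_\ell,t_\ell)$ and at the rows $(s,t_*)$ with $s\in L_1$.

If $I\models\Phi$, take $Y$ from \eqref{sat}, and let $J$ be the set of false
literals. The teams $Y\otimes E^V$ and $E^V\otimes J^2$ satisfy the first and the
second disjunct, respectively. They cover all rows that fail $R'$.

Conversely, suppose that $X$ satisfies the formula. Let $Y_1$ consist of the
first components of the rows in the first disjunct, and $Y_2$ of the second
components of the rows in the second. Then $Y_i\subseteq U_i$ and
$Y_i\models\Sigma_i$. Since $t_*\notin U_2$, we have $L_1\subseteq Y_1$. By
$y\perp y'$, the team $Y_2$ cannot contain both $t_\ell$ and $t_{\neg\ell}$. So
$\{\ell:s_\ell\in Y_1\}$ contains a truth assignment, and by \eqref{sat} this
assignment satisfies $\Phi$.
\end{proof}

\section{Independence atoms together with dependence atoms}

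The criteria above are decidable in polynomial time. In this section we show
that decidability is lost when $\Sigma$ may contain dependence atoms. Since
$\dep(\tu x,y)$ is equivalent to the conditional independence atom
$y\perp_{\tu x}y$, the same follows for conditional independence atoms.

We use the theorem of Bridson and Wilton \cite{BW} that no algorithm decides
whether a finitely presented group has a nontrivial finite quotient. Herrmann,
Tsukamoto and Ziegler \cite{HTZ} already applied it to the consistency problem
for functional and embedded multivalued dependencies. Our encoding of a group
follows the Dowling geometries, as used for probabilistic independence by K\"uhne
and Yashfe \cite{KY}. What we add is the gap in data complexity.

\begin{theorem}\label{undec}
From a finite presentation of a group $\Gamma$ one can compute a finite set
$\Sigma$ of proper atoms and dependence atoms such that model checking for
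$\Sigma\vee p=q$, under either semantics, is first-order definable if $\Gamma$
has no nontrivial finite quotient, and is $\np$-complete otherwise. For such
formulas, first-order definability is undecidable, and so is membership in
$\Ptime$ unless $\Ptime=\np$.
\end{theorem}

\begin{proof}
By adding generators for the identity, for inverses and for prefixes of relators,
we may assume that there is a generator $1$ and that all relations have the form
$ab=c$. We include $1a=a$ and $a1=a$ for every generator $a$. The variables are
$e_1,e_2,e_3$, and $a_{ij}$ for every generator $a$ and every
$ij\in\{12,23,13\}$. The set $\Sigma$ consists of
\begin{enumerate}[(1)]
\item $e_1\perp e_2$ and $e_1e_2\perp e_3$;
\item $e_i\perp a_{ij}$, $e_j\perp a_{ij}$, and the dependence atoms saying that
any two of $e_i,e_j,a_{ij}$ determine the third;
\item $\dep(a_{12},b_{23},c_{13})$ for every relation $ab=c$;
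\item the dependence atom saying that the variables $a_{12}$, over all generators
$a$, jointly determine $e_1$.
\end{enumerate}

Suppose that $\Gamma$ has no nontrivial finite quotient. Let $Y\models\Sigma$ and
$s_0\in Y$. By (2), the relation
\[
\pi(a_{ij})=\{(s(e_i),s(e_j)):s\in Y,\ s(a_{ij})=s_0(a_{ij})\}
\]
is a bijection from $Y(e_i)$ to $Y(e_j)$. Moreover, a row $s\in Y$ agrees with
$s_0$ on $a_{ij}$ iff $(s(e_i),s(e_j))\in\pi(a_{ij})$. Let $ab=c$ be a relation,
and let $(k_1,k_2)\in\pi(a_{12})$ and $(k_2,k_3)\in\pi(b_{23})$. By (1), some row
has $(e_1,e_2,e_3)=(k_1,k_2,k_3)$. It agrees with $s_0$ on $a_{12}$ and $b_{23}$,
and hence on $c_{13}$ by (3). Composing from left to right, we get
\[ \pi(a_{12})\,\pi(b_{23})=\pi(c_{13}). \]
Identify the three sets $Y(e_i)$ along $\pi(1_{12})$ and $\pi(1_{23})$. The
relations $a1=a$ and $1a=a$ give $\pi(a_{12})=\pi(a_{13})=\pi(a_{23})$. So
$a\mapsto\pi(a_{12})$ defines an action of $\Gamma$ on a finite set, and this
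action is trivial. For each $k\in Y(e_1)$, a row with $e_1=e_2=k$ therefore
agrees with $s_0$ on all $a_{12}$, and (4) gives $k=s_0(e_1)$. Thus all
variables are constant in $Y$. It follows that $(L,U)$ has a solution iff
$|L|\le1$, which is a first-order condition.

Suppose next that $\Gamma$ has a nontrivial finite quotient $H$. Choose a finite
field whose characteristic does not divide $|H|$. Let $W_0\ne0$ be the space of
vectors over this field that are indexed by $H$ and have coordinate sum $0$. The
group $\Gamma$ acts on $W_0$ from the right by permuting the coordinates, and
fixes no nonzero vector. Given a graph $G$, let $W$ be the least direct power of
$W_0$ that has at least as many elements as $G$ has vertices. After adding
isolated vertices, we may take $W$ as the vertex set.

Let $Z$ have one row for each $(e_1,e_2,e_3)\in W^3$, with $a_{ij}=e_j-e_ia$. The
atoms (1) and (2) hold in $Z$. The atoms (3) hold because
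$a_{12}b+b_{23}=c_{13}$. If all $a_{12}$ vanish, then $e_1=e_2$ is fixed by
$\Gamma$ and is thus $0$. By linearity this gives (4). Apply the construction of
Lemma~\ref{colour} with $u=e_1$ and $v=e_2$, where $\iota$ and $\kappa$ return
the values of these variables. If $G$ is $3$-colourable, there is a solution.
Conversely, let $Y$ be a solution and let $k\in W$. The team $L$ has a row with
$e_3=0$ and a row with $1_{13}=-k$. By $e_3\perp1_{13}$, some row of $Y$ has both
values, and in that row $\iota=k$. In the same way, $e_3\perp1_{23}$ gives a row
with $\kappa=k$. So $G$ is $3$-colourable, and $\SW(\Sigma)$ is $\np$-hard.

Lemma~\ref{sandwich} transfers both conclusions to $\Sigma\vee p=q$. In the
second case the problem is not first-order definable, by the argument of
Remark~\ref{ac}. The undecidability statements now follow from \cite{BW}.
\end{proof}

\section{Conclusion}

We have classified the data complexity of the Boolean closure of every
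conjunction of pure independence atoms. In contrast to dependence logic, the
quantifier-free fragment of independence logic contains $\Ptime$-complete and
$\np$-complete formulas already at disjunction-width one. For proper atoms,
$\np$-hardness comes from two independent variables that can both be forced to
take new values. Under the lax semantics, the same criterion applies below any
quantifier prefix.

Our classification does not cover formulas of width one in which different atoms
lie under different disjunctions, such as
$((x\perp y\vee\alpha)\wedge x\perp z)\vee\beta$. We also do not know whether
$\SW(\Sigma)$ is in $\Ptime$ or $\np$-complete for every finite set of
conditional independence atoms. By Theorem~\ref{undec}, such a dichotomy could
not have a decidable criterion, unless $\Ptime=\np$.

\end{document}
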